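# Worst-Case Acceleration and Energy for Stop-Free Driving Through a Corridor of Traffic Lights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much acceleration and energy a vehicle needs to pass a long corridor of traffic lights on green when the signal offsets are as unfavorable as possible. The lights are equally spaced and share a cycle and a red fraction $r$. The vehicle is a double integrator with a positive minimum speed; it knows all offsets and chooses its entry time and speed. We give necessary conditions and sufficient conditions for every corridor to be passable. When braking and speed limits are fixed and $r\to0$, we find the critical acceleration, which is quadratic in $r$, with its sharp constant. We also determine the worst-case time–energy tradeoff up to constant factors, given enough speed range and acceleration. If the allowed delay per light lies between $1+\varepsilon$ red phases and one cycle, the normalized energy per light is of order $r^5$ divided by the delay. For independent uniform offsets and a delay of at least 96 red phases, it is of order $r^6$.

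## I. Introduction

Stopping at red lights wastes time and energy, and a vehicle that receives signal timing from the infrastructure can try to avoid it. Meng and Cassandras [1] formulated this task as the ECO-AND problem. A double integrator with bounded acceleration and speed must reach a periodic light on green, at the least weighted sum of travel time and $\int u^2dt$. They solved it analytically for one light and gave a parametric method for several lights in [2]. Predictive control and the pruning of green windows are used for sequences of lights in [3], [4]. Uncertain timing at one light is treated in [5], [6]. Acceleration-bounded motion along a path among moving obstacles is studied algorithmically in [7], [8]. All of these works compute a trajectory for a given instance.

Long corridors have been analyzed for drivers who follow a fixed rule and stop at red [9], [10]. The work closest in spirit to ours concerns flight through a random forest, where collision-free motion has a critical speed [11], [12]. There the obstacles are random and energy is not considered.

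We ask what the ECO-AND vehicle can guarantee before the instance is chosen. *How strong must it be never to stop, whatever the offsets, and how much energy can the offsets force it to spend?* To our knowledge these questions have not been studied. Let $r$ be the red fraction of the cycle. Dodging each red light separately takes acceleration of order $r$ and energy of order $r^2$ per light. Planning across many lights does much better, but it is harder to analyze because red phases at different intersections can join into long barriers.

For equally spaced lights with a common cycle, known offsets and a free entry state, our contributions are:

- For every $r$, we give explicit necessary conditions and sufficient conditions for all corridors to be passable. Both acceleration bounds are quadratic in $r$.
- As $r\to0$ with the other parameters fixed, the critical acceleration is $(\frac12+o(1))\,r^2Tv_{\min}^3/l^2$, where $T$ is the cycle and $l$ the spacing. To leading order, no timing plan is worse than a slowly drifting green wave.
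- Given enough speed range and acceleration, the worst-case energy per light is of order $r^5/\min(w,1)$ in normalized units, where $w\ge(1+\varepsilon)r$ is the allowed delay per light in cycles. No guarantee is possible for $w<r$. For independent uniform offsets and $w\ge96r$, the order is $r^6$.

The proofs use Hall's marriage theorem [13] and the classical principle that a few obstacles cannot block many disjoint paths. The use of a least admissible surface, and of barriers made of parabolic arcs, comes from Lipschitz percolation and interface pinning [14], [15].

Section II formulates the problems. Section III treats acceleration in Subsection III-A and energy in Subsection III-B. Section IV evaluates the bounds, and Section V concludes.

## II. Problem Formulation

The vehicle obeys $\dot x=v$, $\dot v=u$, with
$$0<v_{\min}\le v\le v_{\max},\qquad u_{\min}\le u\le u_{\max},\tag{1}$$
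where $v_{\min}<v_{\max}$ and $u_{\min}<0<u_{\max}$. Light $j=1,\dots,n$ stands at $x=jl$. Every light has period $T$ and green fraction $D\in(0,1)$, and we put $r=1-D$. Light $j$ has an offset $\phi_j$, and it is red at time $t$ when
$$\operatorname{dist}(t/T-\phi_j,\mathbb Z)<r/2 .$$
The time and speed at $x=0$ are free. As in [1], $J^t$ is the travel time and $J^u=\int u^2dt$ is the energy, both taken over $0\le x\le nl$.

Let $Ty(s)$ be the time at which the vehicle is at $x=sl$. With $U(v)=Tv^3/l^2$,
$$y'=\frac{l}{Tv},\qquad u=-U(v)\,y'',\qquad J^u=\frac{T^2}{l^3}\int_0^nv^5\,(y'')^2ds.\tag{2}$$
The speed limits become $p_0\le y'\le p_1$, where $p_0=l/(Tv_{\max})$ and $p_1=l/(Tv_{\min})$. We call $y$ *green* if $\operatorname{dist}(y(j)-\phi_j,\mathbb Z)\ge r/2$ at every light.

**Problem 1 (Stop-Free Guarantee).** Call the vehicle *universal* if, for every $n$ and all offsets, some green trajectory satisfies (1). Which vehicles are universal?

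**Problem 2 (Time–Energy Tradeoff).** Allow a mean delay of $w$ cycles per light relative to free flow. Determine
$$E_n(\phi,w)=\inf\{J^u/n:\ y\text{ is green, (1) holds, }J^t\le nT(p_0+w)\},$$
where $\inf\emptyset=\infty$.

Below, $c$ and $C$ are positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. Their values may change from line to line.

## III. Main Results

We begin with two lemmas that serve both problems. The first says that leaving a green wave requires a relative pace of at least $r$.

**Lemma 1.** Let $y$ be green. Let $\phi$ be a $C^1$ function on $[s_0,s_1]\subset[0,n]$ with $\phi(j)\equiv\phi_j\pmod 1$ at the interior integers, and let $g=y-\phi$ or $g=\phi-y$. If $g(s_1)\le g(s_0)-1-r$, then some $s\in(s_0,s_1)$ has
$$g'(s)\le-r,\qquad g(s)>g(s_0)-1-r .$$

The proof is in Appendix A.

The second lemma builds trajectories from blocks of $L$ lights, where
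$$L=\max\{1,\lceil 1/(2r)\rceil-1\}\ge1/(4r).$$

**Lemma 2.** Let $\psi:[0,1]\to[0,1]$ be continuous, with $\psi(0)=0$ and $\psi(1)=1$. For every $p$ and all offsets there are $z_0,z_1,\dots$ with $|z_k-z_{k-1}|\le rL/2$ such that the following function is green:
$$y(s)=ps+z_{k-1}+(z_k-z_{k-1})\,\psi(s/L-k+1),\qquad (k-1)L\le s\le kL.\tag{3}$$

The proof is in Appendix B.

### A. The Acceleration Needed Never to Stop

**Theorem 1.** Let $\bar u=\min\{u_{\max},|u_{\min}|\}$.

(a) A universal vehicle satisfies
$$p_1-p_0\ge r,\qquad \bar u\ge\frac{r^2}{2(1+r)}\,U(v_{\min}).$$

(b) A vehicle is universal if
$$p_1-p_0\ge2r,\qquad \bar u\ge\frac{2r}{L}\,U(v_+),\quad\text{where } v_+=\frac{l}{T(p_1-2r)}.$$
Here $2r/L\le8r^2$.

*Proof.* (a) Suppose $0\le w<r$. Choose $q$ with $p_0+w<q<p_0+r$, and take $\phi(s)=qs$. Then $g=y-\phi$ has $g'>-r$. If also $J^t\le nT(p_0+w)$ and $n$ is large, then $g(n)\le g(0)-2$, so $y$ is not green by Lemma 1. Thus, for these offsets,
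$$E_n(\phi,w)=\infty\quad\text{when } w<r\text{ and } n\text{ is large}.\tag{4}$$
Taking $w=p_1-p_0$ gives the first condition.

Next, suppose $a=u_{\max}/U(v_{\min})$ satisfies $2a(1+r)<r^2$. Choose $b>0$ with $2(a+b)(1+r)<r^2$, and take the drifting green wave $\phi(s)=p_0s+bs^2/2$. Let $y$ be green and satisfy (1). By (2), $g=y-\phi$ has $g''\ge-(a+b)$ and $g'(0)\ge0$. For large $n$ we also have $g(n)\le g(0)-2$.

Hence $g$ has a maximum at some $s^*<n$ with $g'(s^*)=0$. Lemma 1 gives $s>s^*$ with $g'(s)\le-r$ and $g(s)>g(s^*)-1-r$. Since $g'(s-\tau)\le-r+(a+b)\tau$, the point $\tilde s=s-r/(a+b)$ lies in $[s^*,s]$, and
$$g(\tilde s)\ge g(s)+\frac{r^2}{2(a+b)}>g(s^*).$$
This is a contradiction. For $|u_{\min}|$, use $\phi(s)=p_1s-bs^2/2$ and $g=\phi-y$.

(b) Apply Lemma 2 with $p=p_1-r$ and the piecewise quadratic $\psi$ having $\psi'(0)=\psi'(1)=0$, $0\le\psi'\le2$ and $|\psi''|=4$. Then $p_1-2r\le y'\le p_1$ and $|y''|\le2r/L$, so (1) follows from (2). ∎

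When only one of the two acceleration limits is small, the necessary condition is asymptotically sufficient. This rests on the following lemma, in which $\Delta^2Y_j=Y_{j+1}-2Y_j+Y_{j-1}$.

**Lemma 3.** Let $0<\varepsilon\le1/2$, let $r$ be small enough in terms of $\varepsilon$, and put $a=(\frac12+\varepsilon)r^2$. For every $n$ and all offsets there is a green sequence $(Y_j)_{j\in\mathbb Z}$ with
$$\Delta^2Y_j\le a,\qquad |Y_{j+1}-Y_j|\le C_\varepsilon r .$$

The proof is in Appendix C.

**Theorem 2.** Fix $l,T,v_{\min},v_{\max}$ and $u_{\min}$. Let $u^*$ be the infimum of the values of $u_{\max}$ for which the vehicle is universal. As $D\to1$,
$$u^*=\Big(\frac12+o(1)\Big)\frac{(1-D)^2\,T\,v_{\min}^3}{l^2}.$$
If $u_{\max}$ is fixed instead, the critical value of $|u_{\min}|$ satisfies the same formula.

*Proof.* The lower bound is Theorem 1(a). For the upper bound, apply Lemma 3 with red fraction $(1+\varepsilon)r$ and offsets $pj-\phi_j$, where $p$ is chosen below. Thus $a=(\frac12+\varepsilon)(1+\varepsilon)^2r^2$.

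Interpolate the $Y_j$ by parabolas of second derivative $a$. The resulting function $\bar Y$ has only concave corners, and $|\bar Y'|\le C'r$, where $C'$ depends only on $\varepsilon$. Let $\tilde Y$ be its centered moving average over windows of length $\varepsilon/C'$. Then
$$|\tilde Y-\bar Y|\le\varepsilon r/2,\qquad|\tilde Y'|\le C'r,\qquad-C_\varepsilon r\le\tilde Y''\le a .$$

Put $p=p_1-C'r$ and $y=ps-\tilde Y$. The first inequality shows that $y$ is green for the original lights. The second gives $v_{\min}\le v\le(1+o(1))v_{\min}$. The third gives $-o(1)\le u\le(1+o(1))\,aU(v_{\min})$. Now let $\varepsilon\to0$. For braking, use offsets $\phi_j-pj$ and $y=ps+\tilde Y$. ∎

### B. The Energy Needed Never to Stop

By (4), a delay of less than one red phase per light cannot be guaranteed. We now consider larger delays. Write
$$\omega=\min(w,1),\qquad v_w=\frac{l}{T(p_0+w)},\qquad \Gamma=\frac{T^2v_w^5}{l^3}.$$
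Here $v_w$ is the required mean speed.

For the lower bounds, divide the corridor into stretches of $M$ lights, discarding any remainder. Call a stretch *$\beta$-hard* if $\int(y'')^2\ge\beta$ on it for every green $y$ such that, on this stretch, $p_0\le y'\le p_0+3w$ and the oscillation of $y'$ is at most $2\omega$.

**Lemma 4.** If $n\ge4M$ and exactly $H$ stretches are not $\beta$-hard, then
$$E_n(\phi,w)\ge3^{-5}\,\Gamma\Big(\frac1{4M}-\frac Hn\Big)\min\{\beta,\omega^2/M\}.$$

The proof is in Appendix D.

**Theorem 3.** For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Suppose that
$$(1+\varepsilon)r\le w\le p_1-p_0,\qquad n\ge1000/r^2,\qquad\bar u\ge C_\varepsilon r^2U(v_w).$$
Then
$$c\,\Gamma\,\frac{r^5}{\omega}\ \le\ \sup_\phi E_n(\phi,w)\ \le\ C_\varepsilon\,\Gamma\,\frac{r^5}{\omega}.$$

*Proof. Lower bound.* Put $b=r^2/32$, $S=16/r$ and $M=\lceil112\,\omega/r^2\rceil$. Since $\omega\ge r$, we have $M\ge3\omega/b+S$. On every stretch, in the local coordinate $s\in[0,M]$, use the offsets $\phi(s)=p_0s+bs^2/2$.

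Let $y$ be as in the definition of hardness. Then $y'-\phi'$ is an integer at some $s^*\in[0,3\omega/b]$. Indeed, if $w\le1$, it is nonnegative at the left end and nonpositive at the right end. If $w>1$, it decreases by at least $3-2=1$ between them. Adding an integer multiple of $s$ to $\phi$, we may assume that $g=y-\phi$ has $g'(s^*)=0$.

Suppose $|y'-y'(s^*)|\le r/8$ throughout $[s^*,s^*+S]$. On this interval,
$$g'\ge-r/8-bS>-r,\qquad g(s^*+S)-g(s^*)\le rS/8-bS^2/2=-2 .$$
This contradicts Lemma 1. By the Cauchy–Schwarz inequality, every stretch is therefore $\beta$-hard with $\beta=(r/8)^2/S=r^3/1024$. Since $\omega^2/M\ge cr^3$, Lemma 4 gives the bound.

*Upper bound, Case I: $r>1/8$ or $w<96r$.* Choose $\psi$ with $\psi'(0)=\psi'(1)=0$, $0\le\psi'\le1+\varepsilon/2$ and $|\psi''|\le C/\varepsilon$. Apply Lemma 2 with $p=p_0+w-(1+\varepsilon/2)r/2$. Then
$$p_0+\varepsilon w/4\le y'\le p_0+w,\qquad|y''|\le Cr^2/\varepsilon .$$
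Thus $v\le4v_w/\varepsilon$, all constraints hold, and $E_n\le C_\varepsilon\Gamma r^4$. This suffices because $\omega\le96r$.

*Upper bound, Case II: $r\le1/8$ and $w\ge96r$.* Let $N$ be the power of two with $1/(2r)<N\le1/r$. Use $K$ blocks of $\Lambda=N/8$ lights, adding lights at the end if necessary. This at most doubles $n$. Choose $\alpha\in[0,1]$ and $p\in[p_0+w/2,\,p_0+3w/4]$ independently and uniformly.

For $\nu\in\{1,2,4,\dots,N\}$, let $c_k(\nu)$ count the lights $j$ in block $k$ that are red somewhere in
$$\alpha+pj+[0,(\nu-1)/N].$$
Call $\nu$ *overloaded* in block $k$ if $c_k(\nu)\ge\nu/4$. The value $N$ is never overloaded.

If $(\alpha,p)$ were uniform modulo 1, the events counted by $c_k(\nu)$ would be pairwise independent, each with probability at most $\nu/N$. The mean and variance of $c_k(\nu)$ would then be at most $\nu/8$, and Chebyshev's inequality would bound the probability of overload by $8/\nu$. The actual density of $p$ modulo 1 is at most $1+4/w\le5/\omega$. Hence
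$$\Pr(\nu\text{ is overloaded in block }k)\le40/(\omega\nu).$$
Let $\nu_k^*$ be twice the largest overloaded value, or 1 if there is none. Then
$$\mathbb E(\nu_k^*)^2\le1+\sum_{\nu\le N/2}4\nu^2\,\frac{40}{\omega\nu}\le\frac{CN}{\omega}.\tag{5}$$

For $k=0,\dots,K$, put
$$\nu_k=\max\{1,\ \max_i2^{-|k-i|}\nu_i^*\}.$$
These are powers of two, consecutive ones differ by a factor of at most 2, and $\sum\nu_k^2\le C\sum(\nu_k^*)^2$. The value $\max(\nu_{k-1},\nu_k)$ is not overloaded in block $k$, so its count $c_k$ satisfies
$$c_k<\tfrac12\min(\nu_{k-1},\nu_k).$$

Consider trajectories of the form (3), with $\alpha$ added, block length $\Lambda$, $\psi(\tau)=3\tau^2-2\tau^3$, and
$$z_k\in\{0,1/N,\dots,(\nu_k-1)/N\}.$$
We claim that, for each $k$, more than half of these values are reached by trajectories that are green so far. This holds for $k=0$. If it holds for $k-1$, at least $c_k+1$ values of $z_{k-1}$ are reachable.

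Suppose $c_k+1$ values of $z_k$ were unreachable. Join $c_k+1$ reachable values to them in increasing order. The resulting curves stay at least $1/N\ge r$ apart modulo 1, so each light blocks at most one of them. Only $c_k$ lights can block any. One curve is therefore green, a contradiction. At most $c_k<\nu_k/2$ values are unreachable, which proves the claim.

We obtain a green trajectory with $|y'-p|\le3/(2\Lambda)\le24r\le w/4$ and $|y''|\le6/\Lambda^2\le Cr^2$. Thus $v\le4v_w$ and all constraints hold. Moreover,
$$\frac1n\int(y'')^2\le\frac{12}{n\Lambda^3}\sum_k(z_k-z_{k-1})^2\le\frac{Cr^6}{K}\sum_k(\nu_k^*)^2.\tag{6}$$
By (5), some choice of $(\alpha,p)$ makes the right side at most $Cr^5/\omega$. ∎

**Remark 1.** Let $R=rT$ be the red time. Under the hypotheses of Theorem 3, with $w\le1$, the worst-case tradeoff is a hyperbola up to constant factors:
$$(\text{energy per light})\times(\text{allowed delay per light})\asymp\frac{R^5v_w^5}{l^3T^2}.$$
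The lower bound explains the exponent. Crossing a drifting green wave costs $r^3$, and the wave needs about $w/r^2$ lights to drift through the speeds available to the vehicle.

Independent offsets seldom form such barriers, and this saves one more power of $r$.

**Theorem 4.** Assume the hypotheses of Theorem 3 with $\varepsilon=1$, and let $w\ge96r$. If the offsets are independent and uniform modulo 1, then
$$c\,\Gamma r^6\le\mathbb E\,E_n(\phi,w)\le C\,\Gamma r^6 .$$

*Proof. Upper bound.* For $r>1/8$, Case I above suffices. Otherwise, use Case II with $(\alpha,p)$ fixed. Now $c_k(\nu)$ is binomial with mean at most $\nu/8$. By Chernoff's bound, $\nu$ is overloaded with probability at most $e^{-\nu/24}$. Hence $\mathbb E(\nu_k^*)^2\le C$, and (6) gives the result.

*Lower bound.* Take stretches of $K=\lceil9/r\rceil$ blocks, each with $\Lambda=\lceil24/r\rceil$ lights. Then $M=K\Lambda\le250/r^2$. Put $\beta=Kr^2/(128\Lambda^3)\ge cr^4$.

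Suppose a green $y$ has $\int(y'')^2<\beta$ on a stretch. Let $e_k$ be the part of this integral in block $k$. At least $K/2$ blocks have $\Lambda^3e_k\le r^2/64$. On these blocks, $y$ is within $r/8$ of its chord.

Let $Q=\lceil4/r\rceil\le5/r$, and round $y(k\Lambda)$ to the nearest number $a_k/Q$ with $a_k\in\mathbb Z$. The polygon $\bar y$ through the rounded points is within $r/4$ of $y$ on those blocks. Therefore
$$\operatorname{dist}(\bar y(j)-\phi_j,\mathbb Z)\ge r/4$$
at all their lights. For a fixed polygon and a fixed set of at least $K/2$ blocks, this has probability at most $(1-r/2)^{K\Lambda/2}\le e^{-6K}$.

The second difference of $y(k\Lambda)$ has absolute value at most $\Lambda^{3/2}(\sqrt{e_k}+\sqrt{e_{k+1}})$. Hence
$$\sum_k|\Delta^2a_k|\le2Q\Lambda^{3/2}\sqrt{K\beta}+2K\le3K .$$
There are at most $2^K\binom{4K}{K}\le2^{5K}$ such sequences of second differences. Up to adding an affine function with integer coefficients, there are $Q^2\Lambda$ choices of $(a_0,a_1)$. There are at most $2^K$ sets of blocks. The stretch therefore fails to be $\beta$-hard with probability at most
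$$Q^2\Lambda\,2^{6K}e^{-6K}\le625\,r^{-3}e^{-9/r}<1/8 .$$
Thus $\mathbb EH\le n/(8M)$. Since $\omega^2/M\ge cr^4$, taking expectations in Lemma 4 completes the proof. ∎

## IV. Numerical Examples

We evaluate Theorem 1 with the data of [1]: $l=200$ m, $T=60$ s, $v_{\min}=2.78$ m/s and $v_{\max}=22.22$ m/s. The condition $p_1-p_0\ge2r$ holds in every row of Table I. The entries are rounded values of the formulas; no simulation is involved.

**Table I. Bounds on $\bar u$ (m/s²) for universality**

| $D$ | Necessary | Sufficient |
|---|---|---|
| 2/3 | $1.3\times10^{-3}$ | $2.5\times10^{-1}$ |
| 0.8 | $5.3\times10^{-4}$ | $2.2\times10^{-2}$ |
| 0.9 | $1.4\times10^{-4}$ | $2.8\times10^{-3}$ |
| 0.99 | $1.5\times10^{-6}$ | $1.4\times10^{-5}$ |

The vehicle of [1] has $\bar u=2.5$ m/s². With a green time of 40 s, a tenth of that suffices to pass every corridor without stopping. The guaranteed trajectories are slow, since they use speeds between $v_{\min}$ and $v_+$. The constants in Theorems 3 and 4 have not been optimized, and those theorems should be read as scaling laws.

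## V. Conclusions

For equally spaced lights with a common cycle, known offsets and a free entry state, we found how the cost of stop-free driving depends on the red fraction. In the regimes stated above, the critical acceleration follows a square law, the worst-case energy a fifth-power law, and the energy for random offsets a sixth-power law.

The constant $1/2$ was proved when one acceleration limit stays fixed. When both shrink together, Theorem 1 places the asymptotic constant between $1/2$ and $4$, and its value remains open. Unequal cycles and interference from other vehicles also remain to be studied.

## Appendix A: Proof of Lemma 1

Some interval $(i-r/2,i+r/2)$ with $i\in\mathbb Z$ lies in $(g(s_0)-1-r,\,g(s_0))$. The function $g$ crosses it downward during an open interval of values of $s$. That interval contains no integer because $y$ is green, so its length is at most 1. The mean value theorem gives the required point.

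## Appendix B: Proof of Lemma 2

If $L=1$, choose the $z_k$ successively, since every closed interval of length $r$ contains a green time.

Otherwise $2rL<1$. For a large integer $N$, put $\kappa=\lceil rN\rceil$, $f=\kappa L$ and $h=\lceil f/2\rceil$, so that $N\ge2f+1$. Restrict the $z_k$ to $N^{-1}\mathbb Z$, with $|z_k-z_{k-1}|\le h/N$. We show by induction that at most $f$ of the $N$ residues of $z_k$ modulo 1 are unreachable by green trajectories. For $k=0$, all are reachable.

Suppose $f+1$ residues are unreachable at step $k$. Any nonempty subset $B$ of them has at least $\min(N,|B|+f)$ residues within distance $h/N$. At most $f$ of these are unreachable at step $k-1$, which leaves at least $|B|$. By Hall's theorem, the $f+1$ residues can be matched to distinct residues reachable at step $k-1$, with displacements at most $h/N$.

Lift the matching periodically to the line. Among such matchings, take one with the least sum of squared displacements per period. It preserves order, because exchanging a crossed pair and all its translates keeps the displacement bound and lowers the sum.

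The corresponding $f+1$ curves (3) stay at least $1/N$ apart modulo 1. Each light blocks at most $\kappa$ of them, so the $L$ lights of the block stop at most $f$. One curve is green, a contradiction.

Finally, take $z_0\in[0,1]$ and let $N\to\infty$ along a subsequence on which the finitely many $z_k$ converge. We have $h/N\to rL/2$, and being green is a closed condition.

## Appendix C: Proof of Lemma 3

Put $m=\lceil1/r\rceil$, and regard sites outside $\{1,\dots,n\}$ as always green. All constants in $O(\cdot)$ are absolute. We show that the least nonnegative solution must return to height at most 1 every $O(1/(\varepsilon r))$ sites.

### A. The least solution

Let $\mathcal F$ be the set of green sequences with $Y\ge0$ and $\Delta^2Y\le a$. It is nonempty. To see this, choose green values in $[-j^2,-j^2+1)$ at the lights, continue on both sides with second difference $a$, and add a large integer.

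Let $Y$ be the pointwise infimum of $\mathcal F$. It belongs to $\mathcal F$, since infima preserve concavity and the green sets are closed. It is bounded, since truncation at a large constant preserves membership in $\mathcal F$. At a site without a light, minimality forces $Y_j=0$ or $\Delta^2Y_j=a$. Hence $\Omega=\{j:Y_j\le1\}$ is unbounded in both directions.

From
$$0\le Y_{j\pm m}\le Y_j+m(Y_{j\pm1}-Y_j)+am^2/2$$
and $\Delta^2Y_j\le a\le r^2$, we obtain
$$|Y_{j\pm1}-Y_j|\le r(Y_j+2).\tag{7}$$
Within distance $q/r$ of $\Omega$, the increments of $Y$ are therefore at most $3e^qr$ in absolute value. It remains to show that consecutive elements $A<B$ of $\Omega$ satisfy $M:=B-A=O(1/(\varepsilon r))$. We may assume $M\ge m$.

### B. Lifting the solution by one cycle

The sequence $z_j=Y_j-aj^2/2$ is concave. For a concave sequence, call minus its second difference at $j$ its *mass* at $j$. Call it red at $j$ if adding $aj^2/2$ gives a red value.

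Let $z^0$ be the least concave majorant of the sequence equal to $z$ on $(A,B)$ and to $z+1$ elsewhere. If $z^{t-1}$ is red at some site, *lift* its value there to the top of that red interval. Let $z^t$ be the least concave majorant of the result.

All these sequences lie between $z$ and $z+1$, because $z+1$ is concave and green. Only one red interval lies between $z_j$ and $z_j+1$, so each site is lifted at most once. The process therefore stops after $k<M$ lifts.

The final sequence is green, and $z^k_j+aj^2/2\ge1$ everywhere. Subtracting 1 gives a member of $\mathcal F$. By minimality,
$$z^k=z+1 .$$

Let $\sigma^t$ be the mass of $z^t$, and put $\delta^t=z^t-z^{t-1}$. A least concave majorant has mass only where it touches the data. Here the data are green, so a site has zero mass just before it is lifted.

For a lift at $j$, the sequence $z^t$ is affine between $j$ and each end of the support of $\delta^t$. Hence:

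- $0\le\delta^t\le r$, and on each side of $j$ it is convex and decreases away from $j$.
- Its increments beyond distance $d$ from $j$ are at most $r/d$ in absolute value.
- At sites $i\ne j$ with $\delta_i^t>0$, we have $\sigma_i^{t-1}=\Delta^2\delta_i^t$. These sites carry total mass at most $2r/d$ beyond distance $d$.

For an integer $K\ge1$, define $\chi(x)=(1-|x|/K)_+$ and
$$(\mathcal G\xi)_x=(2\xi_x-\xi_{x-K}-\xi_{x+K})/K .$$
Then $\sum\chi=K$ and $G^t:=\mathcal Gz^t=\chi*\sigma^t$. On finitely supported sequences,
$$\langle\xi,\mathcal G\xi\rangle=K^{-1}\sum_x(\xi_{x+K}-\xi_x)^2 .$$
Each $\delta^t$ has total variation at most $2r$, so
$$\langle\delta^t,\mathcal G\delta^t\rangle\le2r^2,\qquad\|\mathcal G\delta^t\|_2^2\le8r^2/K.\tag{8}$$

### C. A local bound on the mass

We claim that $z$ and every $z^t$ have mass $O(r)$ on any $m$ consecutive sites within distance $2m$ of $[A,B]$.

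First consider $z$. Within distance $10m$ of $A$ or $B$, the bound follows from (7). Let $J\subset(A,B)$ be a window of $m$ sites farther than $m$ from both ends, and suppose its mass is $\mu\ge3r$. The slopes of $z$ across $J$ span an interval of length $\mu$. Let $P$ be its middle third, and put
$$h^t(p)=\max_{A\le x\le B}(z_x^t-px).$$
Define $h$ in the same way from $z$.

For $p\in P$ and $x$ at distance at least $m$ from $J$, concavity gives
$$z_x-px\le h(p)-m\mu/3\le h(p)-1 .$$
Thus $h^0=h$ on $P$, and at most $3m$ lifts can change $h^t$ there. A lifted site has zero mass, so the slopes on its two sides have a common value $q$. Its lift raises $h^t(p)$ by at most $(r-|p-q|)_+$, whose integral is $r^2$. Since $h^k=h+1$, we get $\mu/3\le3mr^2$. Hence $\mu\le18r$.

For $z^t$, take $K=2m$. The bounds $z\le z^t\le z+1$ give $\mathcal Gz^t\le\mathcal Gz+1/m=O(r)$ at the sites in question. This proves the claim.

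### D. Two estimates over all lifts

Let $\eta\le1/4$ be the reciprocal of an integer. Take $r$ so small that $\eta^{-2/\eta-1}\le m$, and let
$$K\in\{\eta^{-2i}:1\le i\le1/\eta\}.$$
Then $K/\eta\le m$, $Kr\le2\eta$ and $1/K\le\eta$.

Put $\zeta=z+1-z^0=\sum_t\delta^t$. Since $\mathcal G$ is symmetric,
$$\sum_t\langle G^{t-1},\delta^t\rangle=\langle G^0,\zeta\rangle+\tfrac12\langle\zeta,\mathcal G\zeta\rangle-\tfrac12\sum_t\langle\delta^t,\mathcal G\delta^t\rangle\ge\langle G^0,\zeta\rangle-Mr^2 .$$

By concavity and (7), the first slope of $z^0$ in $[A,B]$ is at least
$$(z_{A+m}-z_A-1)/m=-aA+O(r).$$
Similarly, its last slope is at most $-aB+O(r)$. So $z^0$ has mass at least $aM-O(r)$ in $(A,B)$.

This mass sits at sites $i$ where $\zeta$ takes its maximum value 1. By the local mass bound, $\zeta$ has increments $O(r)$ within distance $K$ of such a site. Hence $(\chi*\zeta)_i/K\ge1-O(\eta)$. As $\zeta\ge0$, we conclude that
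$$\frac1K\sum_t\langle G^{t-1},\delta^t\rangle\ge aM-O(\eta r^2M+r).\tag{9}$$

Next, let $\mu_t$ be the value of $G^{t-1}$ at the site lifted in step $t$. It is $O(r)$. At any site $x$, step $t$ increases $G_x^2/2$ by at most
$$G_x^{t-1}(\mathcal G\delta^t)_{x,+}+(\mathcal G\delta^t)_x^2/2,$$
where the subscript $+$ denotes the positive part. The local mass bound gives
$$\sum_{A<x<B}(G_x^0)^2\le O(r)\cdot K\cdot O(r^2M)=O(\eta r^2M).$$
The lifted sites are distinct. Summing over them and using (8),
$$\frac12\sum_t\mu_t^2\le\sum_t\langle G^{t-1},(\mathcal G\delta^t)_+\rangle+O(\eta r^2M).\tag{10}$$

Put $F^t=\delta^t/K+(\mathcal G\delta^t)_+$. Combining (9) and (10),
$$aM\le\sum_t\big(\langle G^{t-1},F^t\rangle-\mu_t^2/2\big)+O(\eta r^2M+r).\tag{11}$$

### E. The contribution of one lift

Place the lifted site at $0$, and write $\sigma=\sigma^{t-1}$, $\delta=\delta^t$ and $F=F^t$. Define
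$$e_t(K)=\sum_{\eta K<|i|\le K/\eta}\sigma_i+(\delta_{\eta K}-\delta_{K/\eta})+(\delta_{-\eta K}-\delta_{-K/\eta}).$$
We have $\langle G^{t-1},F\rangle=\sum_i\sigma_i(\chi*F)_i$ and $0\le F\le3r/K$. We split this sum into three ranges.

*1) $|i|\le\eta K$.* For $\eta K<x<K-\eta K$, the definition of $F$ gives
$$K(F_x+F_{-x})=\delta_K+\delta_{-K}+|\delta_K-\delta_{-K}|+O(e_t)\le2r+O(e_t).$$
Only $O(\eta K)$ other values of $x$ occur in $(\chi*F)_0$, and $|\chi(x-i)-\chi(x)|\le\eta$. Hence $(\chi*F)_i\le r+O(\eta r+e_t)$. The mass in this range is at most $\mu_t/(1-\eta)$. It contributes at most $r\mu_t+O(\eta r^2+re_t)$.

*2) $\eta K<|i|\le K/\eta$.* This range contributes at most $3re_t$.

*3) $|i|>K/\eta$.* Convexity of $\delta$ gives $\mathcal G\delta\le0$ within distance $K$ of $i$. So $(\chi*F)_i\le\max_{|x-i|<K}\delta_x$. Sites with $\delta_i>0$ carry mass at most $2\eta r/K$ and contribute $O(\eta r^2)$.

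A site with $\delta_i=0$ contributes only if it is within $K$ of an end of the support of $\delta$. Such sites carry mass $O(r)$. For them, the maximum above is at most $Kr/(K/\eta-K)\le2\eta r$. They also contribute $O(\eta r^2)$.

Since $r\mu_t-\mu_t^2/2\le r^2/2$, inequality (11) becomes
$$aM\le\frac{r^2M}{2}+O\Big(\eta r^2M+r+r\sum_te_t(K)\Big).\tag{12}$$

The ranges $\eta K<|i|\le K/\eta$ are disjoint for the $1/\eta$ choices of $K$, and they lie within distance $m$ of the lifted site. Therefore $\sum_Ke_t(K)=O(r)$ for each $t$. Averaging (12) over $K$ gives
$$\varepsilon r^2M\le O(\eta r^2M+r).$$
Taking $\eta$ smaller than a suitable constant times $\varepsilon$ yields $M=O(1/(\varepsilon r))$. Together with (7), this proves the lemma.

## Appendix D: Proof of Lemma 4

An admissible trajectory has $y'\ge p_0$ and $\int_0^n(y'-p_0)\le nw$. At most $n/(2M)$ stretches can have $y'>p_0+2w$ throughout. Hence at least $n/(2M)-1\ge n/(4M)$ stretches contain a point $s_0$ with $y'(s_0)\le p_0+2w$.

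In such a stretch, let $I$ be the largest interval containing $s_0$ on which $|y'-y'(s_0)|\le\omega$. On $I$ we have $y'\le p_0+3w$, so $v\ge v_w/3$. If $I$ is not the whole stretch, the Cauchy–Schwarz inequality gives $\int_I(y'')^2\ge\omega^2/M$. If it is the whole stretch and the stretch is hard, then $\int_I(y'')^2\ge\beta$. Summing over these stretches and using (2) proves the lemma.
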